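# Sharp Limits of Decentralized Bayesian Bandit Algorithms on Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lalitha and Goldsmith proved that $N$ agents running Thompson Sampling attain the centralized Lai–Robbins constant if they temper their likelihoods with exponent $\eta=N$ and average their log-posteriors over a fixed network. They also observed logarithmic regret in experiments on time-varying networks. We determine how far this extends for Bernoulli rewards.

To every random sequence of doubly stochastic matrices with weights bounded below we attach an effective number of agents $N_{\rm eff}\in[1,N]$. The sequence need not be independent across time, stationary or connected. For $\eta\le N_{\rm eff}$, decentralized Thompson Sampling and decentralized Bayes-UCB improve on the single-agent constant by exactly the factor $\eta$. For $\eta>N_{\rm eff}$, both have polynomial regret on an open set of instances, and we find the exact exponent.

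Under random gossip, the centralized constant survives down to $(1-1/N)\log T$ exchanges per agent in $T$ rounds, and this coefficient is sharp. When the averaging weights decay like $t^{-a}$, it survives if and only if $a<2$, although consensus already fails for $a>1$.

## I. Introduction

In a stochastic multi-armed bandit (MAB), a learner must keep sampling apparently inferior arms, because the best arm may have started with a run of bad luck. When $N$ agents face the same bandit, they can share the cost of this insurance. Each agent then explores too little to be safe alone, and relies on the network to correct it.

The decentralized Bayesian algorithms of Lalitha and Goldsmith [1] make this arrangement explicit. An agent counts each of its own rewards $\eta=N$ times, expecting that averaging will spread the excess weight over the other agents. For a fixed connected network, [1] proves that the resulting Thompson Sampling algorithm is asymptotically optimal. For gossip and for randomly failing links, it reports logarithmic regret in simulations and leaves the analysis open.

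We ask on which time-varying networks this guarantee holds, and what happens on the others. The answer depends on one statistic of the network: the product of the dates of the latest news that an agent has from each of the $N$ agents.

### A. Contributions

- We prove lower and upper regret bounds in terms of this product, for both algorithms of [1] and every learning rate (Theorem 1).
- We deduce the largest safe learning rate on each network, the exact logarithmic constant below it, and the exact polynomial exponent above it (Theorem 2).
- We give a cut formula for sparse random networks and a sharp threshold for gossip (Theorem 3). We also prove asymptotic optimality in the two time-varying models simulated in [1].
- We construct networks on which averaging never reaches consensus and the centralized constant is still attained, and we locate the point where this stops (Theorem 4).

### B. Related Work

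Landgren et al. [2] and Martínez-Rubio et al. [3] analyze consensus-based UCB algorithms on fixed graphs. Like [1], the latter leaves time-varying graphs open. Upper bounds for other algorithms under random link failures appear in [4], [5].

Newton et al. [6] attain the centralized constant by gossiping arm recommendations, using polynomially many communication rounds. Wang et al. [7] attain it with a leader who decides when to communicate. Kalkanlı and Özgür [8] give a sufficient condition on batch sizes for single-agent Thompson Sampling to keep its almost sure regret rate. We know of no earlier necessary and sufficient condition on the network for posterior averaging to be optimal.

The closest work to our lower bound is by Fan and Glynn [9]. They show that the regret of an optimal single-agent algorithm has a polynomial tail, and they determine the exponent for KL-UCB. For Bernoulli arms it is the number $\rho$ used below. We take from them this exponent and the change of measure that makes the best arm look bad. The new step is to find the probability that many interacting agents, with information of different ages, are misled together.

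We also use the regret decomposition of Agrawal and Goyal [10], the mixture martingale of Robbins [11], and a bound on matrix products in the manner of Lorenz [12]. The dates $\tau_{ij}$ below are vector clocks, as used for temporal networks in [13].

*Notation:* We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The KL divergence between Bernoulli laws with means $x$ and $y$ is $d(x,y)$.

## II. Problem Formulation

There are $N\ge2$ agents and $K\ge2$ Bernoulli arms. An *instance* is a vector of means with $1>\mu_1>\mu_2\ge\dots\ge\mu_K>0$. In round $t$, agent $i$ plays an arm $A^{(i)}_t$ and receives a fresh reward $Y^{(i)}_t$ from it. Let $\Delta_k=\mu_1-\mu_k$, and let $n_k(T)$ count the plays of arm $k$ by all agents in the first $T$ rounds. The per-agent regret is

$$R(T)=\frac1N\sum_{k\ge2}\Delta_k\,\mathbb E[n_k(T)].$$

Two constants of the instance appear throughout:

$$\Gamma=\sum_{k\ge2}\frac{\Delta_k}{d(\mu_k,\mu_1)},\qquad \rho=\frac{\log(1-\mu_1)}{\log(1-\mu_2)}>1 .$$

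By [14], any policy whose regret is $T^{o(1)}$ on all instances has $\liminf R(T)/\log T\ge\Gamma/N$, even with unlimited communication. We call $\Gamma/N$ the *centralized constant*.

A *network* is a random sequence $W(1),W(2),\dots$ of doubly stochastic $N\times N$ matrices. It is independent of the rewards and of the agents' randomization. It is *admissible* if, for some constant $w>0$, all diagonal entries and all nonzero entries are at least $w$. Its law is otherwise arbitrary.

Let $\Phi(t,r)=W(t-1)\cdots W(r)$, with $\Phi(t,t)=I$. Define

$$\tau_{ij}(t)=\max\{r\le t:\Phi_{ij}(t,r)>0\},\qquad V_i(t)=\prod_{j=1}^N\tau_{ij}(t),$$

where $\max\emptyset=1$. Thus $\tau_{ij}(t)$ is the date of the latest news from $j$ that has reached $i$ by round $t$. Since $\tau_{ii}(t)=t$, we have $t\le V_i(t)\le t^N$. For $b\ge0$, put

$$u_b(t)=\max_i\mathbb E\big[V_i(t)^{-b}\big],\qquad \kappa(b)=\liminf_{t\to\infty}\frac{-\log u_b(t)}{\log t}. \tag{1}$$

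Then $\kappa(0)=0$, and $b'-b\le\kappa(b')-\kappa(b)\le N(b'-b)$ for $b'>b$. Hence there is a unique $N_{\rm eff}\in[1,N]$ with

$$\kappa(1/N_{\rm eff})=1 .$$

We call it the *effective number of agents*.

## III. Decentralized Bayesian MAB Algorithms

We use the algorithms of [1] with uniform priors and learning rate $\eta>0$. By [1, Lemma 1], the posterior of agent $i$ on arm $k$ is

$$Q^{(i)}_{k,t}=\mathsf{Beta}\big(1+\eta s^{(i)}_k(t),\,1+\eta f^{(i)}_k(t)\big).$$

The statistics start at $s^{(i)}_k(1)=f^{(i)}_k(1)=0$ and evolve by

$$s^{(i)}_k(t+1)=\sum_jW_{ij}(t)\Big(s^{(j)}_k(t)+Y^{(j)}_t\mathbf 1\{A^{(j)}_t=k\}\Big).$$

The same recursion with $1-Y^{(j)}_t$ defines $f$. We call $m=s+f$ the *count*.

Each agent plays an arm with the largest index $\theta^{(i)}_k(t)$, breaking ties by a fixed rule.

- In **decentralized Thompson Sampling**, the indices are independent samples from the posteriors.
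- In **decentralized Bayes-UCB**, the index is the posterior quantile of order $1-1/t$ [15]. This is Algorithm 3 of [1] with $c=0$. For $y\in(0,1)$, the index is at least $y$ exactly when the posterior gives $[y,1]$ mass at least $1/t$.

All results below hold for both algorithms.

## IV. Regret Analysis

**Theorem 1.** *Fix an instance, $N$, $\eta$, $w$ and $\epsilon>0$. There is a $T_0$, depending only on these, such that on every admissible network and for all $T\ge T_0$,*

$$R(T)\ \ge\ \max\Big\{(1-\epsilon)\frac\Gamma\eta\log T,\ \ T^{1-\epsilon}\,u_{\rho/\eta}(T)\Big\},$$

$$R(T)\ \le\ (1+\epsilon)\frac\Gamma\eta\log T+\sum_{t\le T}t^{\epsilon}\,u_{\rho/\eta}(t).$$

Since $\kappa(\rho/\eta)>1$ exactly when $\eta<\rho N_{\rm eff}$, letting $\epsilon\to0$ gives the following.

**Theorem 2.** *Consider any admissible network.*

1. *If $\eta<\rho N_{\rm eff}$, then $R(T)/\log T\to\Gamma/\eta$.*
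2. *If $\eta\ge\rho N_{\rm eff}$, then*
$$\limsup_{T\to\infty}\frac{\log R(T)}{\log T}=1-\kappa(\rho/\eta).$$
*This exponent is positive when $\eta>\rho N_{\rm eff}$. The upper limit is a limit whenever the lower limit in (1) is.*

**Remark 1 (How far the guarantee extends).** As the instance varies, $\rho$ takes every value in $(1,\infty)$. So the choice $\eta=N$ of [1] attains the centralized constant on all instances if and only if $N_{\rm eff}=N$. Otherwise its regret has a positive polynomial exponent on the open set of instances with $\rho<N/N_{\rm eff}$.

Retuning cannot recover the loss. The regret is $T^{o(1)}$ on all instances exactly when $\eta\le N_{\rm eff}$, so the best constant available with that guarantee is $\Gamma/N_{\rm eff}$.

Theorem 1 is proved in Appendix B.

*Proof sketch.* A merge cannot increase the sum, over agents, of a convex function of their statistics. This lets us bound ordinary exploration without any mixing assumption. The network then matters only through the event that the best arm is abandoned.

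Consider the plays that can influence agent $i$ in round $t$. For the lower bound, suppose that arm 1 always returns $0$ in these plays. Up to round $r$, counts of arm 1 then stay below roughly $\log r/(\eta\log\frac1{1-\mu_2})$. Conservation of mass bounds the number of these plays of arm 1 by the sum of this quantity over the dates $r=\tau_{ij}(t)$. Each costs a factor $1-\mu_1$ in probability, for a total of $V_i(t)^{-\rho/\eta}$.

For the upper bound, we show that abandoning arm 1 forces all the relevant agents to hold large likelihood ratios against the true mean at the same time. This must happen by each of the $N$ dates, at a level that grows with the date. A chain of $N$ product supermartingales bounds the probability by the same expression.

**Remark 2 (Comparison with previous work).** A fixed connected network with positive diagonal has $\tau_{ij}(t)\ge t-N$, so $N_{\rm eff}=N$. Theorem 2 recovers the asymptotic guarantee of [1] there, and extends it to Bayes-UCB. With no communication and $\eta=1$, the probability $V_i(t)^{-\rho/\eta}$ becomes $t^{-\rho}$, the single-agent tail of [9].

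**Remark 3 (Limitations).** We keep $N$ fixed and do not optimize $T_0$. The lower bounds concern the two algorithms of [1], with any constant learning rate. They are not bounds for all policies. At $\eta=\rho N_{\rm eff}$ we determine the exponent, which is zero, but not the order of the regret.

## V. Examples

### A. Gossip and Link Failures

Suppose the matrices are admissible and i.i.d., and $\mathbb E[W(1)]$ is irreducible. This covers uniform gossip, and also independent link failures when the weights have positive diagonal and are determined by the surviving graph.

As $r$ decreases from $t$, the set $\{j:\Phi_{ij}(t,r)>0\}$ grows at each step with probability bounded below, until it equals $[N]$. Thus $V_i(t)\ge(t/2)^N$ except with exponentially small probability, and $N_{\rm eff}=N$. For Bernoulli rewards, both time-varying models simulated in [1] therefore attain the centralized constant.

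### B. Effect of Communication Frequency

Far less communication suffices.

**Theorem 3.** *Let the matrices be admissible and independent. Suppose that for each nonempty $S\subseteq[N]$,*

$$t\cdot\mathsf P\big(W_{jl}(t)>0\text{ for some }j\in S,\ l\notin S\big)\to\nu(S)<\infty .$$

*Then the lower limit in (1) is a limit, and*

$$\kappa(b)=\min_{S\ne\emptyset}\big(b|S|+\nu(S)\big),\qquad N_{\rm eff}=\min_{S\neq\emptyset:\ \nu(S)<1}\frac{|S|}{1-\nu(S)} .$$

The proof is in Appendix E.

For example, take a $D$-regular graph in which every cut has at least $D$ edges, such as a complete graph or a cycle. In round $t$, with probability $\min\{1,\lambda N/(2t)\}$, the endpoints of one uniformly random edge average their statistics. Each agent takes part in about $\lambda\log T$ exchanges by round $T$.

Here $\nu(S)=\lambda|\partial S|/D$, where $\partial S$ is the set of edges leaving $S$. Hence

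$$\kappa(b)=\min\{b+\lambda,\ Nb\},\qquad N_{\rm eff}=\min\Big\{N,\ \frac1{(1-\lambda)_+}\Big\}.$$

With $\eta=N$, there is a sharp threshold.

- If $\lambda\ge1-1/N$, then $R(T)\sim(\Gamma/N)\log T$ on every instance.
- If $\lambda<1-1/N$, then $R(T)=T^{\,1-\lambda-\rho/N+o(1)}$ on every instance with $\rho<N(1-\lambda)$.

For the Bernoulli instance of [1] with $N=64$, $\mu_1=0.5$ and $\mu_2=0.1$, the exponent at $\lambda=1/2$ is about $0.40$. At this gossip rate, no safe learning rate gains more than a factor of two over a single agent, however large $N$ is. The threshold is the same on the cycle and on the complete graph, despite their different spectral gaps.

### C. Effect of Scheduling

Suppose all agents average exactly at deterministic rounds $t_1<t_2<\cdots$, and $W(t)=I$ otherwise. Then $V_i(t)=t\,t_n^{N-1}$ for $t_n<t\le t_{n+1}$, so

$$N_{\rm eff}=1+(N-1)\liminf_n\frac{\log t_n}{\log t_{n+1}} .$$

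Thus $N_{\rm eff}=N$ as soon as the gaps between the numbers $\log\log t_n$ tend to zero. The number of communication rounds need only exceed $\log\log T$ by a factor that diverges arbitrarily slowly.

No admissible network can do with fewer. Fix $\delta\in(0,1)$. If $W(r)=I$ throughout $[t^{1-\delta},t)$, then $V_i(t)^{-1/N}\ge t^{-1+\delta/N}$. When $N_{\rm eff}=N$, Markov's inequality shows that this event has probability $o(1)$. The interval $[1,T]$ contains $(1+o(1))\log\log T/\log\frac1{1-\delta}$ disjoint windows of this form. Since $\delta$ is arbitrary, the expected number of communication rounds is $\omega(\log\log T)$.

### D. Effect of Vanishing Weights

We finally weaken the links instead of using them less often. These networks are not admissible.

**Theorem 4.** *Let $\mathcal L$ be the Laplacian of a connected graph on $[N]$. Let $0<\gamma\le1/(2N)$ and $a>0$, and take*

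$$W(t)=I-\gamma t^{-a}\mathcal L,\qquad \eta=N .$$

1. *If $a<2$, then $R(T)/\log T\to\Gamma/N$ on every instance.*
2. *If $a\ge2$, then for every $\epsilon>0$ there is a two-armed instance with $R(T)\ge T^{1-1/N-\epsilon}$ for all large $T$.*

The proof is in Appendix E.

For $a>1$, the product $\Phi(t,1)$ converges to an invertible matrix, so averaging never reaches consensus. Optimality for $1<a<2$ therefore has a different source from the approach to the centralized posterior described in [1]. An agent who plays the best arm builds up a count of order $t$. Over order $t$ rounds it passes a count of order $t^{2-a}$ to each neighbor, and a polylogarithmic count is enough to correct that neighbor.

## VI. Conclusion and Future Work

On admissible networks, the effective number of agents is the exact limit of what tempered posterior averaging gains with either arm selection rule. A larger learning rate produces polynomial regret on an open set of instances.

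Gaussian rewards remain open. There the single-agent tail exponent is $1$ [9], which suggests that $\eta=N$ is always a boundary case. It would also be useful to know how much is gained by a learning rate that adapts to the observed dates $\tau_{ij}(t)$.

## Appendix

### A. Preliminaries

In Appendices A–D we condition on the network, so the matrices are deterministic. The constants $c,C>0$, and the meaning of "large", may depend on the means, $N$, $K$, $\eta$, $w$ and the auxiliary parameters we fix. They do not depend on the sequence of matrices. Facts 1–3 are collected in Appendix F.

**Notation.** Let $\mathcal F_r$ be the history before round $r$. Put $L_t=(\log t)^2$ and $\hat\mu=s/m$, with $\hat\mu=0$ when $m=0$. A tilde marks a statistic after the round's observation and before its merge. Unrolling the recursion gives

$$m^{(i)}_k(t)=\sum_{r<t}\sum_j\Phi_{ij}(t,r)\mathbf 1\{A^{(j)}_r=k\},\qquad \sum_i m^{(i)}_k(t+1)=n_k(t), \tag{2}$$

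with similar formulas for $s$ and $f$.

**Closed families.** A *closed family* is a sequence of sets $\mathcal C_1\supseteq\dots\supseteq\mathcal C_t\ne\emptyset$ such that $j\in\mathcal C_{r+1}$ and $W_{jl}(r)>0$ imply $l\in\mathcal C_r$. A *play in the family* is a pair $(j,r)$ with $j\in\mathcal C_r$. The statistics used in such a play depend only on earlier plays in the family.

One closed family is $\mathcal C_r=[N]$. On an admissible network, another is the *cone* of $(i,t)$, given by $\mathcal C_r=\{j:\Phi_{ij}(t,r)>0\}$.

Set $\mathcal C_{t+1}=\emptyset$ and $g_l(r)=\sum_{j\in\mathcal C_{r+1}}W_{jl}(r)$. Then

$$0\le g_l(r)\le1,\qquad\sum_{l\in\mathcal C_r}g_l(r)=|\mathcal C_{r+1}|. \tag{3}$$

**Convexity.** For convex $\phi\ge0$, Jensen's inequality and (3) give

$$\sum_{j\in\mathcal C_{r+1}}\phi\big(s^{(j)}_k(r+1),f^{(j)}_k(r+1)\big)\le\sum_{l\in\mathcal C_r}\phi\big(\tilde s^{(l)}_k(r),\tilde f^{(l)}_k(r)\big). \tag{4}$$

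The next four lemmas hold for every doubly stochastic sequence and are proved in Appendix D. Lemmas 1, 3 and 4 allow arbitrary means in $[0,1]$.

**Lemma 1.** *For $\ell\ge0$, at most $N(\ell+1)$ pairs $(j,r)$ have $A^{(j)}_r=k$ and $m^{(j)}_k(r)\le\ell$.*

**Lemma 2.** *For $0<\mu_k<x<1$, the expected number of pairs $(j,r)$ with $A^{(j)}_r=k$ and $\hat\mu^{(j)}_k(r)\ge x$ is at most $N/(1-e^{-d(x,\mu_k)})$.*

**Lemma 3.** *Fix $\xi>0$. For all $j,k,r$ and all $\ell\ge C\log(2r)$,*

$$\mathsf P\big(m^{(j)}_k(r)\ge\ell,\ |\theta^{(j)}_k(r)-\mu_k|\ge\xi\big)\le4e^{-c\ell}.$$

Let $G_t(\xi)$ be the event that $m^{(j)}_k(r)\ge L_t$ implies $|\theta^{(j)}_k(r)-\mu_k|<\xi$ for all $j$, $k$ and $r\le t$. By Lemma 3, $\mathsf P(G_t(\xi)^c)$ decays faster than every power of $t$.

**Lemma 4.** *Let $J_r$ be $\mathcal F_r$-measurable agents. Fix an arm $k$, a level $y\in(0,1)$, an integer $\tau$, and numbers $p\le1$ and $B\ge1$ with $p\tau\ge4B$. The probability that both of the following hold is at most $e^{-B}$:*

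- *$Q^{(J_r)}_{k,r}([y,1])\ge p$ for all $r\le\tau$;*
- *$\theta^{(J_r)}_k(r)\ge y$ in at most $B$ rounds $r\le\tau$.*

### B. Main Proof

The proof rests on three main lemmata. The first allows several best arms, because we also apply it to a modified instance.

**Lemma 5.** *Take any doubly stochastic sequence, and means in $[0,1)$ that are not all equal. Let $\mu_+>\mu_-$ be the two largest distinct means, and let $\mathcal B$ be the set of arms with mean $\mu_+$. Fix $z\in(\mu_-,\mu_+)$ and $c_0\ge1$, and put $\rho_z=\log(1-\mu_+)/\log(1-z)$.*

*For a closed family of length $t$, let $\tau_j=\max\{r:j\in\mathcal C_r\}$, with $\max\emptyset=1$. Let $M$ count the plays of arms of $\mathcal B$ in the family. Then, for large $t$,*

$$\mathsf P(M\le c_0L_t)\le(\log t)^C\prod_{j=1}^N\tau_j^{-\rho_z/\eta}.$$

For the cone of $(i,t)$ in an admissible network, (2) and Fact 3 give $\sum_{k\in\mathcal B}m^{(i)}_k(t)\ge w^{N-1}(M-1)$. Taking $c_0=Kw^{1-N}+1$ yields

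$$\mathsf P\Big(\max_{k\in\mathcal B}m^{(i)}_k(t)<L_t\Big)\le(\log t)^C\,V_i(t)^{-\rho_z/\eta}. \tag{5}$$

**Lemma 6.** *Fix an instance and $\epsilon>0$. On an admissible network, for every $i$ and all large $T$, the probability that agent $i$ plays arm 1 at most $C\log T$ times in the first $T$ rounds is at least $T^{-\epsilon}V_i(T)^{-\rho/\eta}$.*

**Lemma 7.** *Fix an instance and $\epsilon>0$. For every doubly stochastic sequence and all large $T$,*

$$(1-\epsilon)\frac\Gamma\eta\log T\le R(T)\le(1+\epsilon)\frac\Gamma\eta\log T+\frac1N\sum_i\sum_{t\le T}\mathsf P\big(m^{(i)}_1(t)<L_t\big).$$

*Proof of Theorem 1.* We have $\rho_z\to\rho$ as $z\downarrow\mu_2$, and $V_i(t)\le t^N$. So for $z$ close to $\mu_2$ and large $t$, the right side of (5) is at most $t^\epsilon V_i(t)^{-\rho/\eta}$. Insert this in Lemma 7, applied with $\epsilon/2$. The remaining small values of $t$ contribute a constant, which the logarithmic term absorbs.

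On the event of Lemma 6, applied with $\epsilon/2$, agent $i$ makes at least $T/2$ suboptimal plays. Hence, for large $T$,

$$R(T)\ge\frac{\Delta_2}{2N}\,T^{1-\epsilon/2}V_i(T)^{-\rho/\eta}\ge T^{1-\epsilon}V_i(T)^{-\rho/\eta}.$$

Lemma 7 supplies the logarithmic lower bound. All these bounds are uniform in the sequence of matrices, so we may average them over the network. ∎

### C. Proof of Main Lemmata

#### 1) Proof of Lemma 5

Fix an arm $\star\in\mathcal B$ and a level $y\in(\mu_-,z)$. Put $L=L_t$ and $B=c_0L+KN(L+1)$. Define

$$\Lambda(s,f)=\int_0^1\Big(\frac v{\mu_+}\Big)^s\Big(\frac{1-v}{1-\mu_+}\Big)^f dv .$$

Let $\Lambda_j(r)$ be its value at the statistics of agent $j$ for arm $\star$ in round $r$. Then $\Lambda_j(1)=1$.

Fact 1(c) gives $(m+1)\Lambda(s,f)\ge e^{m\,d(\hat\mu,\mu_+)}$. Combining this with Facts 1(b) and 2,

$$Q^{(j)}_{\star,r}([y,1])\ge(z-y)\big[(m^{(j)}_\star(r)+1)\,\Lambda_j(r)\big]^{-\eta/\rho_z}. \tag{6}$$

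Relabel the agents so that $\tau_1\le\dots\le\tau_N$. Set $H_0=1$ and

$$H_n=\max\Big\{1,\ \frac1B\Big(\frac{(z-y)\tau_n}{4B}\Big)^{\rho_z/\eta}\Big\},\qquad n\in[N].$$

Let $\sigma_n$ be the first $r\le t$ at which $\Lambda_j(r)\ge H_n$ for all $j\in\mathcal C_r$, and let $\sigma_n=\infty$ if there is none. These are stopping times with $1=\sigma_0\le\sigma_1\le\dots\le\sigma_N$.

*Step 1: few plays force $\sigma_n\le\tau_n$.* Suppose that $M\le c_0L$, that $G_t(y-\mu_-)$ holds, and that $\sigma_n>\tau_n$. Then $H_n>1$, since otherwise $\sigma_n=1$.

Let $J_r$ minimize $\Lambda_j(r)$ over $\mathcal C_r$. For $r\le\tau_n$ we have $\Lambda_{J_r}(r)<H_n$. By (2) and closedness, $m^{(J_r)}_\star(r)+1\le M+1\le B$. So (6) gives

$$Q^{(J_r)}_{\star,r}([y,1])\ge(z-y)(BH_n)^{-\eta/\rho_z}=4B/\tau_n\qquad(r\le\tau_n).$$

Whenever $\theta^{(J_r)}_\star(r)\ge y$, agent $J_r$ plays an arm whose index is at least $y$. That arm either belongs to $\mathcal B$ or has count below $L$. By Lemma 1, there are at most $c_0L+KN(L+1)=B$ such rounds. Lemma 4 now gives

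$$\mathsf P\big(M\le c_0L,\ \sigma_n>\tau_n\text{ for some }n\big)\le\mathsf P\big(G_t(y-\mu_-)^c\big)+Ne^{-B}. \tag{7}$$

*Step 2: the probability that $\sigma_n\le\tau_n$ for all $n$.* For $H\ge1$, define

$$Z_H(r)=\prod_{j\in\mathcal C_r}\big(1+\Lambda_j(r)/H\big).$$

We have $\mu_+\Lambda(s+1,f)+(1-\mu_+)\Lambda(s,f+1)=\Lambda(s,f)$. Given the past and the current actions, the agents' rewards are independent. So the observation step preserves the conditional mean of this product.

Sums and integrals of log-convex functions are log-convex, so $\log(1+\Lambda/H)$ is convex. It is also nonnegative. By (4), merging and passing to $\mathcal C_{r+1}$ cannot increase the product. Thus $Z_H$ is a supermartingale on $1\le r\le t$.

Let $E_n=\{\sigma_l\le\tau_l\text{ for all }l\in[n]\}$, with $E_0$ the sure event, and let $e_n=\mathbb E[Z_{H_n}(\sigma_n)\mathbf 1_{E_n}]$. Then $e_0\le2^N$ and $\mathsf P(E_N)\le e_N$. We claim that

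$$e_n\le2^N(H_{n-1}/H_n)^{N-n+1}\,e_{n-1}. \tag{8}$$

If $H_n=1$, then $e_n=e_{n-1}$ and (8) is immediate. Otherwise $\tau_n>1$, so on $E_n$ the set $\mathcal C_{\sigma_n}$ contains agents $n,\dots,N$. At time $\sigma_n$, every agent $j$ in that set satisfies

$$\frac{1+\Lambda_j/H_n}{1+\Lambda_j/H_{n-1}}\le\min\Big\{1,\frac{2H_{n-1}}{H_n}\Big\}.$$

Therefore $Z_{H_n}(\sigma_n)\le2^N(H_{n-1}/H_n)^{N-n+1}Z_{H_{n-1}}(\sigma_n)$ on $E_n$. The event $E_{n-1}$ contains $E_n$ and belongs to $\mathcal F_{\sigma_{n-1}\wedge t}$. Optional stopping for $Z_{H_{n-1}}$ between $\sigma_{n-1}\wedge t$ and $\sigma_n\wedge t$ proves (8).

Multiplying (8) over $n$, and using $B=O(\log^2t)$, we get

$$\mathsf P(E_N)\le2^{N(N+1)}\prod_{n=1}^NH_n^{-1}\le(\log t)^C\prod_{n=1}^N\tau_n^{-\rho_z/\eta}.$$

The last product is at least $t^{-N\rho_z/\eta}$, so it also absorbs the right side of (7). ∎

#### 2) Proof of Lemma 6

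Let $\mathsf P_0$ be the law of the process when $\mu_1$ is replaced by $0$. Fix $y\in(0,\mu_2)$ and $\delta>0$, and put

$$\ell(r)=\frac{(1+\delta)\log r}{\eta\log\frac1{1-y}} .$$

Let $E$ be the event that $A^{(j)}_r=1$ implies $m^{(j)}_1(r)\le\ell(r)$, for all $j$ and all $r\ge r_0$.

*Step 1: $\mathsf P_0(E)\ge1/2$ for a large constant $r_0$.* Under $\mathsf P_0$, the set of best arms is $\mathcal B=\{k\geq 2:\mu_k=\mu_2\}$. By (5) and $V_j(t)\ge t$, the probabilities

$$\mathsf P_0\Big(\max_{k\in\mathcal B}m^{(j)}_k(2^n)<L_{2^n}\Big)$$

are bounded by a summable sequence in $n$. By Fact 3, $m^{(j)}_k(r)\ge w^{N-1}m^{(j)}_k(2^n)$ for $r\ge2^n$.

Take $r_0$ to be a large power of two. Then, with probability at least $5/6$, every agent has, in every round $r\ge r_0$, an arm of $\mathcal B$ with count at least $w^{N-1}\log^2(r/2)$. By Lemma 3, summed over $r\ge r_0$, all such arms have index above $y$, except with probability at most $1/6$.

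Under $\mathsf P_0$, the posterior of arm 1 is $\mathsf{Beta}(1,1+\eta m)$. If $m>\ell(r)$, it gives $[y,1]$ mass $(1-y)^{1+\eta m}<r^{-1-\delta}$. So, except with probability at most $1/6$, the index of arm 1 is below $y$ whenever $r\ge r_0$ and its count exceeds $\ell(r)$. These three statements together imply $E$.

*Step 2: counting plays in the cone.* Put $h(r)=\ell(r)+r_0$. On $E$ we have

$$\tilde m^{(j)}_1(r)\le h(r)\quad\text{for all }j\text{ and }r.$$

This is trivial for $r<r_0$. In later rounds, a play of arm 1 leaves the count at most $\ell(r)+1$, and a merge cannot increase the largest count. The bound follows by induction.

Let $M$ count the plays of arm 1 in the cone of $(i,T)$, and let $M_r$ count those in round $r$. The sums $S_r=\sum_{j\in\mathcal C_r}m^{(j)}_1(r)$ satisfy $S_1=S_{T+1}=0$ and

$$S_{r+1}=S_r+M_r-\sum_{l\in\mathcal C_r}(1-g_l(r))\,\tilde m^{(l)}_1(r).$$

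Sum over $r$ and apply (3). On $E$,

$$M\le\sum_{r\le T}\big(|\mathcal C_r|-|\mathcal C_{r+1}|\big)h(r)\le\sum_jh(\tau_{ij}(T))=\frac{(1+\delta)\log V_i(T)}{\eta\log\frac1{1-y}}+Nr_0=:\bar M .$$

Hence $\mathsf P_0(M\le\bar M)\ge1/2$.

*Step 3: change of measure.* Consider the record of all actions and rewards in the cone. By closedness, its probability is a product of reward probabilities and action probabilities. The action probabilities depend only on earlier entries of the record, and not on the means.

So for each record of positive $\mathsf P_0$-probability, the ratio of its probabilities under $\mathsf P$ and $\mathsf P_0$ is $(1-\mu_1)^M$. It follows that

$$\mathsf P(M\le\bar M)\ge\tfrac12(1-\mu_1)^{\bar M}=c\,V_i(T)^{-\rho'/\eta},\qquad \rho'=(1+\delta)\frac{\log(1-\mu_1)}{\log(1-y)} .$$

Choose $y$ and $\delta$ so that $\rho'-\rho\le\epsilon\eta/(2N)$, and use $V_i(T)\le T^N$. All plays of agent $i$ up to round $T$ lie in the cone, and $\bar M\le C\log T$. The lemma follows. ∎

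#### 3) Proof of Lemma 7

*Upper bound.* Fix $y\in(\mu_2,\mu_1)$ and $x_k\in(\mu_k,y)$, and let $\ell_k=\log T/(\eta\,d(x_k,y))$. Each play of an arm $k\ge2$ by an agent $i$ in a round $t\le T$ is of one of four types.

1. The count of arm $k$ is at most $\ell_k$. By Lemma 1, there are at most $N(\ell_k+1)$ such plays.
2. We have $\hat\mu^{(i)}_k(t)\ge x_k$. By Lemma 2, their expected number is at most $C$.
3. Neither of these holds, and $\theta^{(i)}_k(t)\ge y$. By Fact 1(a), the posterior gives $[y,1]$ mass less than $1/T$. The expected number of such plays is at most $N$ for Thompson Sampling and zero for Bayes-UCB.
4. We have $\theta^{(i)}_k(t)<y$, and hence $\theta^{(i)}_1(t)<y$. Then either $m^{(i)}_1(t)<L_t$ or $G_t(\mu_1-y)$ fails.

Sum these bounds, using $\Delta_k\le1$ for the last type. Then take $x_k$ close to $\mu_k$ and $y$ close to $\mu_1$.

*Lower bound.* Fix $k\ge2$, $\delta\in(0,1)$, and levels $0<x<x'<\mu_k$ and $\mu_1<y<z<1$. Put $\ell=(1-\delta)\log T/(\eta\,d(x,z))$.

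Choose $\zeta>0$ with $\mathbb Ee^{-\zeta(Y-x')}\le1$ for a reward $Y$ of arm $k$. By (4), $\sum_j\exp(-\zeta(s^{(j)}_k-x'm^{(j)}_k))$ is a supermartingale starting at $N$. By the maximal inequality, with probability $1-o(1)$,

$$s^{(j)}_k(r)\ge x'm^{(j)}_k(r)-\log\log T\quad\text{for all }j\text{ and }r.$$

Assume this event, the event $G_T(y-\mu_1)$, and $n_k(T)<N\ell$. Let $J_r$ be the agent with the smallest count $m$ of arm $k$. By (2), $m<\ell$ for all $r\le T$.

For this agent, either $\hat\mu\ge x$ or $m\le\log\log T/(x'-x)$. In both cases $m\,d(\hat\mu,z)\mathbf 1\{\hat\mu<z\}\le\ell\,d(x,z)$ for large $T$. So Fact 1(b) gives

$$Q^{(J_r)}_{k,r}([y,1])\ge(z-y)T^{-1+\delta}\qquad(r\le T).$$

Whenever $\theta^{(J_r)}_k(r)\ge y$, the arm played by $J_r$ has index at least $y$, and hence count below $L_T$. By Lemma 1, this happens at most $B=KN(L_T+1)$ times. Lemma 4 shows that the assumed events hold together with probability at most $e^{-B}$.

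Hence $\mathbb E[n_k(T)]\ge(1-o(1))N\ell$. Take $\delta$ small, $x$ close to $\mu_k$, and $z$ close to $\mu_1$. ∎

### D. Proofs for Additional Lemmata

*Proof of Lemma 1.* The sum $\sum_j(\ell+1-m^{(j)}_k)_+$ is nonnegative and starts at $N(\ell+1)$. Observations cannot increase it, and by (4) neither can merges. Each play being counted lowers it by one. ∎

*Proof of Lemma 2.* Choose the Chernoff parameter $\zeta>0$ for which $\mathbb Ee^{\zeta(Y-x)}=e^{-d(x,\mu_k)}$. The sum $\sum_j\exp(\zeta(s^{(j)}_k-xm^{(j)}_k))$ is nonnegative and starts at $N$. Merges do not increase it. A play of arm $k$ multiplies the player's term by $e^{-d(x,\mu_k)}$ in conditional mean. In a play being counted, that term is at least $1$, so the sum falls by at least $1-e^{-d(x,\mu_k)}$ in conditional mean. ∎

*Proof of Lemma 3.* The weights in (2) are deterministic and lie in $[0,1]$. Applying Hoeffding's lemma round by round gives, for all real $\zeta$,

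$$\mathbb E\exp\big(\zeta(s-\mu_km)-\zeta^2m/8\big)\le1 .$$

Taking $\zeta=\pm2\xi$ yields $\mathsf P(m\ge\ell,\ |\hat\mu-\mu_k|\ge\xi/2)\le2e^{-\xi^2\ell/2}$.

When $m\ge\ell$, Fact 1(a) and Pinsker's inequality bound each posterior tail beyond $\hat\mu\pm\xi/2$ by $e^{-\eta\xi^2\ell/2}$. This proves the claim for Thompson Sampling. For Bayes-UCB, $m>0$ forces $r\ge2$, and both tails are below $1/r$ when $C$ is large. The quantile then lies within $\xi/2$ of $\hat\mu$. ∎

*Proof of Lemma 4.* For Thompson Sampling, let $X_r=\mathbf 1\{\theta^{(J_r)}_k(r)\ge y\}$ and $p_r=\mathbb E[X_r\mid\mathcal F_r]$. Since $1-e^{-1}\ge1/2$, the variable $\exp\sum_{r\le\tau}(p_r/2-X_r)$ has mean at most $1$. On the event in question it is at least $e^B$, so Markov's inequality applies.

For Bayes-UCB, the first condition makes the index at least $y$ in every round $r\in[1/p,\tau]$. There are at least $3\tau/4>B$ such rounds, so the event is empty. ∎

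### E. Proofs for the Examples

#### 1) Proof of Theorem 3

Let $q_r(S)$ be the probability in the hypothesis at round $r$, and let $\kappa_0=\min_S(b|S|+\nu(S))$.

Take a minimizing set $S$, an agent $i\in S$, and a large constant $r_0$. With probability $\prod_{r_0\le r<t}(1-q_r(S))=t^{-\nu(S)+o(1)}$, nothing enters $S$ during $[r_0,t)$. On this event $V_i(t)\le r_0^Nt^{|S|}$. Hence $u_b(t)\ge t^{-\kappa_0+o(1)}$.

For the reverse bound, the cone of $(i,t)$ satisfies

$$V_i(t)=\prod_{r<t}(1+1/r)^{|\mathcal C_{r+1}|}.$$

Read backward in time, the cone is a Markov chain. From $\mathcal C_{r+1}=S$ it grows with probability $q_r(S)$, and otherwise stays at $S$. Each trajectory contributes to $\mathbb E[V_i(t)^{-b}]$ a product with one factor for each $r<t$.

When the chain stays, the factor is

$$(1-q_r(S))(1+1/r)^{-b|S|}\le e^{-(\kappa_0-\epsilon_r)/r},$$

where $0\le\epsilon_r\to0$ does not depend on $S$. When it grows, the factor is at most $q_r(S)\le(C/r)e^{-(\kappa_0-\epsilon_r)/r}$. The chain grows at most $N-1$ times, each time to one of at most $2^N$ sets. Summing over trajectories gives

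$$u_b(t)\le t^{-\kappa_0+o(1)}\Big(1+2^NC\sum_{r<t}\frac1r\Big)^{N-1}=t^{-\kappa_0+o(1)} .$$

Solving $\kappa(1/N_{\rm eff})=1$ gives the formula for $N_{\rm eff}$. ∎

#### 2) Proof of Theorem 4, part 1

By Lemma 7, it suffices to show that $\mathsf P(m^{(i)}_1(t)<L_t)$ is summable in $t$. Put $L=L_t$ and $t'=\lfloor t/2\rfloor$. Apply Lemma 5 to the family $\mathcal C_r=[N]$, $r\le t'$. Since $\eta=N$, it gives

$$\mathsf P\big(n_1(t')\le2NL\big)\le(\log t)^Ct^{-\rho_z}.$$

This is summable, because $\rho_z>1$. We may therefore assume $n_1(t')>2NL$ and $G_t(\Delta_2/2)$. We show that every agent then has $m^{(i)}_1(t)\ge L$, provided $t$ is large.

*Case $a<1$.* On vectors orthogonal to the constants, $\Phi(t,t'+1)$ has norm at most $\exp(-c\sum_{t'<r<t}r^{-a})$, which tends to zero. So its entries are eventually at least $1/(2N)$. By (2), $m^{(i)}_1(t)\ge n_1(t')/(2N)>L$.

*Case $1\le a<2$.* Now $W_{jj}(r)\ge1-1/(2r)$, so $\prod_{t'<r<t}W_{jj}(r)\ge1/2$. Within the window $(t',t]$, an agent therefore keeps at least half of any count that it holds or acquires.

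Call an agent *informed from $r$* if its count of arm 1 is at least $L$ throughout $[r,t]$. Some agent has count above $2L$ in round $t'+1$, and so is informed from $t'+1$. On $G_t(\Delta_2/2)$, an informed agent plays either arm 1 or an arm with count below $L$. By Lemma 1, the latter happens at most $KN(L+1)$ times.

Let $U=\lfloor t/(4N)\rfloor$. An agent informed from $r$ plays arm 1 at least $U/2$ times in $[r,r+U)$. Its count is therefore at least $U/4$ from round $r+U$ on. In each of the next $U$ rounds, each of its neighbors receives a count of at least $\gamma t^{-a}U/4$.

From round $r+2U$ on, each neighbor thus has count at least $\gamma t^{-a}U^2/8$. This exceeds $L$ because $a<2$, so the neighbor is informed from $r+2U$. The graph is connected and $t'+1+2U(N-1)\le t$, so all agents are informed by round $t$. ∎

#### 3) Proof of Theorem 4, part 2

Fix an agent $i$ and omit its superscript. Since $a\ge2$, we have $1-W_{ii}(r)\le1/(2r^2)$. This has two consequences.

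**(i)** Before the merge in round $r$, all statistics of all agents lie in $[0,r]$. So that merge changes each statistic of $i$ by at most $1/(2r)$. Hence $s_k(r)$ and $f_k(r)$ differ by at most $\log r$ from the agent's own numbers of successes and failures.

**(ii)** An observation made by $i$ in round $r$ keeps weight at least $\prod_{v\ge r}W_{ii}(v)\ge1-1/r$ at $i$. After $n$ of its own failures on arm 1, the agent therefore always has $f_1\ge n-1-\log n$.

*The instance.* Fix a small $\delta>0$. For $y<1$, put $\varphi=(1+\delta)/(N\log\frac1{1-y})$. As $y\uparrow1$,

$$N(1+\varphi)\,d\Big(\frac1{1+\varphi},y\Big)\to1+\delta .$$

Choose $y$ so close to $1$ that this quantity exceeds $1+\delta/2$ and $1/(1+\varphi)<y$. Then choose $y<x<\mu_2<\mu_1=(1+y)/2$, and let $n=\lceil(1+\delta)\varphi\log T\rceil$.

Generate in advance a reward sequence for each agent and arm. Let $E$ be the event that the first $n$ rewards of agent $i$ from arm 1 are zero, and that every initial segment of its rewards from arm 2 has mean at least $x$. The second condition has a fixed positive probability, because $x<\mu_2$. For $\delta$ small, $y$ close enough to $1$, and $T$ large,

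$$\mathsf P(E)\ge c\Big(\frac{1-y}2\Big)^n\ge T^{-1/N-\epsilon/2}.$$

*The agent does not return to arm 1.* Condition on reward sequences in $E$. Consider a round $r\le T$ before which agent $i$ has played arm 1 exactly $n$ times. It has then played arm 2 exactly $q=r-1-n$ times. By (i) and (ii), for large $T$,

$$s_1\le\log r,\qquad f_1\ge\varphi\log T,\qquad s_2\ge xq-\log r,\qquad f_2\le(1-x)q+\log r .$$

We use Fact 1(a), together with the fact that a Beta law increases stochastically in its first parameter and decreases in its second. Put $q_0=(\log T)^{1/7}$ and $y_0=(\log T)^{-1/3}$.

If $q<q_0$, then $r=O(\log T)$, so $\hat\mu_1\le y_0/2$ and $f_2\le2q_0$. Hence

$$Q_{1,r}([y_0,1])\le e^{-c(\log T)^{1/3}},\qquad Q_{2,r}([0,y_0])\le1-(1-y_0)^{1+2Nq_0}\le(1+2Nq_0)y_0 .$$

If $q\ge q_0$, then $\log r=o(q)$ uniformly in $q$, so $\hat\mu_2\ge(x+y)/2$ and $m_2\ge yq$. Comparing the posterior of arm 1 with $\mathsf{Beta}(1+N\log T,\,1+N\varphi\log T)$, we get

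$$Q_{1,r}([y,1])\le T^{-1-\delta/2},\qquad Q_{2,r}([0,y])\le e^{-cq}.$$

In both cases the first mass is below $1/r$ and the second is below $1/2$. So Bayes-UCB plays arm 2.

For Thompson Sampling, each value of $q\le T$ occurs in at most one such round. The displayed bounds sum to $o(1)$ over $q$, since $q_0^2y_0\to0$. So with conditional probability $1-o(1)$, the agent plays arm 2 in all such rounds.

With either algorithm, agent $i$ therefore plays arm 1 at most $n$ times with probability at least $\mathsf P(E)/2$. For large $T$,

$$R(T)\ge\frac{\Delta_2}{2N}(T-n)\,\mathsf P(E)\ge T^{1-1/N-\epsilon}.\qquad∎$$

### F. Facts

**Fact 1.** *Let $Q=\mathsf{Beta}(1+nx,\,1+n(1-x))$, with $n\ge0$ real and $x\in[0,1]$. Let $0<y<z<1$.*

*(a) If $y\ge x$, then $Q([y,1])\le e^{-nd(x,y)}$. If $y\le x$, then $Q([0,y])\le e^{-nd(x,y)}$.*

*(b) $Q([y,1])\ge(z-y)\exp\big(-n\,d(x,z)\mathbf 1\{x<z\}\big)$.*

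*(c) $\int_0^1e^{-nd(x,v)}dv\ge1/(n+1)$.*

*Proof.* The density is $g(v)=g(x)e^{-nd(x,v)}$. It is log-concave, and its maximum $g(x)$ is at least $1$.

(a) For $y\ge x$ and $v\ge0$, log-concavity gives $g(y+v)\le g(x+v)\,g(y)/g(x)$. Integrate over $v$. The other tail is symmetric.

(b) If $g(y)>g(z)$, then $x<z$, and $g\ge g(z)\ge e^{-nd(x,z)}$ on $[y,z]$. Otherwise $g\le g(y)$ on $[0,y]$ and $g\ge g(y)$ on $[y,z]$, which gives $Q([y,1])\ge(z-y)/z$.

(c) The function $v\mapsto e^{-d(x,v)}$ is a multiple of a weighted geometric mean of $v$ and $1-v$, so it is concave. It therefore dominates the tent function on $[0,1]$ with peak $1$ at $x$. The $n$-th power of that tent has integral $1/(n+1)$. ∎

**Fact 2** (cf. [9]). *If $0<z<\mu<1$ and $0\le x\le z$, then*

$$d(x,\mu)\ge\frac{\log(1-\mu)}{\log(1-z)}\,d(x,z).$$

*Proof.* The ratio of logarithms exceeds $1$, so the left side minus the right side is concave in $x$. This difference is zero at $x=0$ and positive at $x=z$. ∎

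**Fact 3** (cf. [12]). *On an admissible network, all diagonal entries and all nonzero entries of $\Phi(t,r)$ are at least $w^{N-1}$.*

*Proof.* The diagonal entries are positive. Follow row $i$ of $\Phi(t,r)=\Phi(t,r+1)W(r)$ as $r$ decreases from $t$. Its support $\mathcal C_r$ never shrinks.

If the support does not change, (3) forces $g_l(r)=1$ for all $l\in\mathcal C_r$. Each new entry is then an average of the old nonzero entries, so the smallest nonzero entry does not decrease. If the support grows, the smallest nonzero entry is at least $w$ times its previous value. The support grows at most $N-1$ times. ∎
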